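# Second-Order and Finite Model Theory for Path Predicate Modal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path Predicate Modal Logic (PPML) evaluates relation symbols of any arity along paths. Over the class of all structures, it is known to be the bisimulation-invariant fragment of first-order logic. We prove that its fixpoint extension is the bisimulation-invariant fragment of second-order logic with quantification restricted to sets of walks of bounded length. This holds both over all structures and over finite structures. Already for finite Kripke models, it strengthens the theorem of Colcombet, Doumane and Kuperberg on monadic second-order logic. Monadic quantifiers suffice exactly when all arities are at most two. We also prove the first-order characterization over finite structures, with optimal bounds on modal depth in terms of quantifier rank and arity.

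## 1 Introduction

Query languages for graphs with data often test a relation between points visited at different moments of a navigation. Path Predicate Modal Logic (PPML), due to Figueira and Goren-Roig [6], isolates this mechanism. It has the syntax of Basic Modal Logic (BML), but an atom of arity $r$ is tested on the last $r$ points visited.

The expressive power of a modal language is usually measured by identifying it with the bisimulation-invariant part of a classical logic. For BML and first-order logic (FOL), this was done by van Benthem [1] over all models and by Rosen [12] over finite ones. Otto [11] showed that quantifier rank $q$ corresponds to modal depth $2^q-1$. Janin and Walukiewicz [9] identified the modal $\mu$-calculus with the invariant part of monadic second-order logic (MSO). The finite version of their theorem was long open (see [2]) and was settled by Colcombet, Doumane and Kuperberg [4].

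For PPML, Fervari, Figueira, Goren-Roig and Torres [5, Sec. 4] proved the analogue of van Benthem's theorem. Their proof uses compactness and ultrapowers, so it does not cover finite structures or bound the modal depth. They also ask how much of the theory survives the addition of fixpoints.

This paper extends their theorem to finite structures and to second-order logic. The fixpoint extension $\mu$PPML turns out not to be contained in MSO once a ternary symbol is present. Its classical counterpart is *path second-order logic* (PSO), which quantifies over sets of walks of bounded length. In the finite, this creates a difficulty that MSO does not have. The algebraic method of [4] requires finitely many classes of graphs with respect to gluing at a vertex, whereas PSO can compare the in-degree of a vertex with its out-degree. Our main technical step shows that bisimulation invariance restores this finiteness.

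**Outline and Contributions.** Sec. 2 defines the logics and translates $\mu$PPML into PSO (Prop. 4).

Sec. 3 concerns finite Kripke models. We prove that a bisimulation-closed class definable in PSO has finitely many classes of unary contexts (Thm. 9). Such a class is definable in the $\mu$-calculus (Prop. 15). This last implication is a form of the algebraic theorem of [4], and we include a proof in our setting.

Sec. 4 contains the characterizations, each valid over all structures and over finite structures. The invariant fragment of PSO is $\mu$PPML (Thm. 16). An invariant first-order formula of rank $q$ has a PPML equivalent of depth at most $2^q-1$, whose $r$-ary atoms have depth at most $2^q-2^h+h$, where $h=\min(q,r-1)$ (Thm. 17). These bounds are optimal, the second for $r\le n+q$, where $n$ is the number of free variables (Prop. 18). We then show that MSO can replace PSO exactly when all arities are at most two (Cor. 20), and that Thm. 16 fails if the quantified tuples may branch (Prop. 21). Sec. 5 lists open questions.

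## 2 $\mu$PPML and Basic Constructions

### 2.1 Path Predicate Modal Logic with Fixpoints

**Preliminaries.** Fix a finite relational signature $\sigma$, with positive arities and a distinguished binary symbol $E$, and put $\bar\sigma=\sigma\setminus\{E\}$. We write $a\prec b$ for $E(a,b)$. A **$j$-walk** is a sequence $a_1\prec\dots\prec a_j$ of $j$ points, not necessarily distinct. A **valuation** in a structure $\mathcal A$ is any nonempty finite sequence $s\in A^+$. Its last entry is $\mathrm{last}(s)$, and $\mathrm{last}_j(s)$ is its suffix of length $\min(j,|s|)$.

In a **Kripke model**, all symbols of $\bar\sigma$ are read as unary. The **colour** of a point is the set of symbols true there. Throughout, $\mathcal C$ is either the class of all structures or the class of all finite structures.

**Syntax and Semantics.** The formulas of $\mu$PPML are

$$\psi::=\top\mid R\mid X\mid\neg\psi\mid\psi\wedge\psi\mid\Diamond\psi\mid\mu X.\psi\qquad(R\in\bar\sigma),$$

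where $X$ occurs positively in the body of $\mu X.\psi$. We use the usual abbreviations, including $\Box$ and $\nu$. PPML is the fragment without variables and fixpoints.

A $\sigma$-structure $\mathcal A$ determines a Kripke model $K(\mathcal A)$ with domain $A^+$. It has an edge from $s$ to $sa$ whenever $\mathrm{last}(s)\prec a$. An $r$-ary symbol $R$ is true at $s$ iff $|s|\ge r$ and $\mathrm{last}_r(s)\in R^{\mathcal A}$. We write $\mathrm{col}(s)$ for the colour of $s$.

For a sentence $\psi$, we let $\mathcal A,s\models\psi$ mean that $\psi$, read in the modal $\mu$-calculus, holds at $s$ in $K(\mathcal A)$. On PPML this is the valuation semantics of [5]. Passing to Kripke models in this way goes back to [6, Sec. 4.3].

### 2.2 Bisimulation

We write $\sim$ for ordinary bisimilarity of pointed Kripke models. Two valuations are **bisimilar**, written $(\mathcal A,s)\sim(\mathcal B,s')$, if $|s|=|s'|$ and $(K(\mathcal A),s)\sim(K(\mathcal B),s')$. This is the PPML-bisimilarity of [5], and it preserves all $\mu$PPML sentences.

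A formula $\phi(x_1,\dots,x_n)$, with $n\geq1$, is **invariant over $\mathcal C$** if it has the same truth value at bisimilar valuations of length $n$ in structures from $\mathcal C$. It is **equivalent to $\psi$ over $\mathcal C$** if the two agree at all valuations of length $n$ in these structures.

### 2.3 The Second-Order Translation

**Definition 1.** For $k\ge1$, the logic $\mathrm{PSO}_k$ extends FOL with equality by quantifiers over $j$-ary relation variables, for $1\le j\le k$. A $j$-ary variable ranges over the sets of $j$-walks. **Path second-order logic** is $\mathrm{PSO}=\bigcup_k\mathrm{PSO}_k$.

First-order quantifiers are unrestricted. Thus $\mathrm{PSO}_1$ is MSO, and $\mathrm{PSO}_2$ adds quantification over sets of edges.

**Example 2.** A $\mathrm{PSO}_3$ formula can say that some set of walks $y\prec x\prec z$ is a bijection between the predecessors and the successors of $x$. Gluing an in-star to an out-star at their centres, it therefore distinguishes finite stars of all sizes. No MSO formula does this, even with quantifiers over sets of edges (see [10]).

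The model $K(\mathcal A)$ is infinite, but a bounded window on each valuation is enough. Let $k\ge1$ be such that all arities are at most $k+1$, and let $s=s_1\dots s_n\in A^+$. Define a Kripke model $W(\mathcal A,s)$ as follows.

- Its points are the pairs $(c,w)$, where $c$ is a colour and $w$ is a $j$-walk with $j\le k$. The colour of $(c,w)$ is $c$.
- Whenever $\mathrm{last}(w)\prec a$, there is an edge from $(c,w)$ to $(\mathrm{col}(s_1\dots s_{n-1}wa),\mathrm{last}_k(wa))$.
- Its distinguished point is $(\mathrm{col}(s),s_n)$.

**Lemma 3.** *The pointed model $W(\mathcal A,s)$ is bisimilar to $(K(\mathcal A),s)$, and it is finite if $\mathcal A$ is.*

*Proof.* The points reachable from $s$ are the sequences $s'=s_1\dots s_{n-1}w$ with $w$ a walk from $s_n$. Send $s'$ to $(\mathrm{col}(s'),\mathrm{last}_k(w))$. If $|w|\le k$, no entry is lost. If $|w|>k$, the colour of $s'a$ depends only on $\mathrm{last}_k(w)a$. So this map is a bounded morphism. Finiteness is clear. ∎

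**Proposition 4.** *Let $k,n\ge1$, and suppose all arities are at most $k+1$. Then every $\mu$PPML sentence is equivalent, over all structures, to a formula $\phi(x_1,\dots,x_n)$ of $\mathrm{PSO}_k$.*

*Proof.* By Lemma 3, it suffices to evaluate the usual MSO translation of the sentence in $W(\mathcal A,s)$. A point of this model is given by a colour and a tuple of at most $k$ elements. A set of points is given by one set of $j$-walks for each colour and each $j\le k$. The edges and the distinguished point are quantifier-free definable from $s$. ∎

## 3 Contexts and Saturated Grammars

This section deals only with Kripke models. A **system** is a finite Kripke model with a distinguished point, its **root**. We fix a class $L$ of systems that is closed under bisimilarity.

### 3.1 Contexts and Networks

A **context** is a system with finitely many extra vertices, called **exits**. Exits are not counted as points. They have no colour and no outgoing edges, but they may have any number of incoming edges. A context is **unary** if it has exactly one exit. When convenient, we view a system as a unary context with an isolated exit.

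An **open network** is a finite family of contexts, its **components**, one of which is **initial**. Each exit may be **linked** to one component, possibly its own. The **value** of the network is the context obtained from the disjoint union by identifying each linked exit with the root of its target. Its root is that of the initial component. If every exit is linked, we speak of a **closed network**, or just a **network**. Its value is a system.

Two operations preserve values up to bisimilarity, and we use them freely.

- **Copying.** A map between networks that preserves contexts, links and the initial component induces a bounded morphism of values. Hence a link can be redirected to a private copy of part of the network.
- **Replacing a component by a bisimilar context.** Here each exit is treated as having a colour of its own.

**Definition 5.** For unary contexts, $C\approx C'$ means that replacing a component $C$ by $C'$, in any network, never changes whether the value is in $L$. We say that $L$ has **finite index** if $\approx$ has finitely many classes. The **type** of a system is its $\approx$-class, and the type of a network is that of its value.

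Bisimilar systems have the same type, and $L$ is a union of types. Replacing a unary component by an equivalent one preserves the type of a network, since substituting that network into another one again gives a network.

### 3.2 Finite Index

Example 2 shows that PSO does not compose along arbitrary small cuts. It does compose when few points lie just before the cut. The proof is the usual Feferman–Vaught induction [10].

**Lemma 6.** *Let $\chi(x)\in\mathrm{PSO}_k$ and $l\ge1$. There is an equivalence with finitely many classes on pairs $(V,\bar v)$, with $V$ a Kripke model and $\bar v\in V^l$, that has the following property.*

*Let $M$ arise from a disjoint union $U\uplus V$ by adding edges, in either direction, between entries of $\bar u\in U^l$ and entries of $\bar v$. Suppose that every $j$-walk, $j\le k$, ending at the source of an added edge consists of entries of $\bar u\bar v$. Then the truth of $\chi(u_1)$ in $M$ is determined by $(U,\bar u)$, the pattern of added edges on the indices, and the class of $(V,\bar v)$.*

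*Proof.* Fix one of the finitely many patterns. Cut a $j$-walk, $j\le k$, at its last added edge, if it has one. This writes it as a possibly empty sequence of entries of $\bar u\bar v$, followed by a walk inside one part.

Accordingly, replace each $j$-ary variable $X$ by variables $X^P_\pi$. Here $P\in\{U,V\}$, $\pi$ is a sequence of $i<j$ names of entries of $\bar u\bar v$, and $X_\pi^P$ ranges over sets of $(j-i)$-walks of $P$. Replace the atom $X(\bar y)$ by

$$\text{“$\bar y$ is a walk”}\ \wedge\ \bigvee_{P,\pi}\big(y_1\dots y_i=\pi\ \wedge\ X^P_\pi(y_{i+1},\dots,y_j)\big).$$

The relations represented in this way are exactly the sets of $j$-walks of $M$.

Next, split each first-order quantifier into one over $U$ and one over $V$. An edge between the parts is expressed by equalities with entries of $\bar u\bar v$, and all other atoms that mix the parts are false. Now every atom and every quantifier concerns one part. By induction, using disjunctive normal form at existential quantifiers, $\chi(u_1)$ becomes a Boolean combination of statements about $(U,\bar u)$ and statements about $(V,\bar v)$. Call two pairs equivalent if they agree on the finitely many statements of the second kind, over all patterns. ∎

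In general, passing to a bisimilar finite system cannot give a cut the property required by Lemma 6. For instance, every point of a dense strongly connected graph may have an edge across the cut. We therefore make the cuts inside the context that is being replaced. Fix $k\ge1$.

**Definition 7.** A **socket** is a system $U$ with a point $w$ and a $k$-walk $u_1\dots u_k$ such that, for $i>1$, we have $u_i\ne w$ and $u_{i-1}$ is the only predecessor of $u_i$.

For a unary context $C$, the system $U[C]$ is obtained from $U\uplus C$ by adding an edge from $u_k$ to the root of $C$ and identifying the exit with $w$. Its root is that of $U$. We write $C\approx_0C'$ if $U[C]\in L\Leftrightarrow U[C']\in L$ for all sockets $U$.

**Lemma 8.** *Let $\mathcal K$ be a class of unary contexts that is closed under change of root. If $\mathcal K$ meets finitely many $\approx_0$-classes, then it meets finitely many $\approx$-classes.*

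*Proof.* For $C\in\mathcal K$, build a partial unravelling $C^\circ$. Start with the tree of $j$-walks from the root of $C$, for $j\le k$. Each walk gets the colour of its last point, and it gets an edge to the exit if its last point has one. Then, for each $k$-walk $p$ in the tree and each point $u$ with $\mathrm{last}(p)\prec u$, add a fresh copy of $C$ rooted at $u$. Add an edge from $p$ to that root, and identify the exit of the copy with the exit of $C^\circ$. The context $C^\circ$ is bisimilar to $C$.

In any network with a component $C^\circ$, the points outside one of the fresh copies form a socket. Its $k$-walk is the sequence of prefixes of $p$. Its point $w$ is the root of a component, so $w$ is not a prefix of length greater than one. This remains true if the other copies are altered.

We may therefore replace the copies, one at a time, by fixed representatives of their $\approx_0$-classes. Thus $C$ is $\approx$-equivalent to a tree with at most $k$ levels whose attached contexts come from a fixed finite set. By induction on the number of levels, there are finitely many such contexts up to bisimilarity. ∎

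We apply this lemma twice, the second time with the socket itself in the role of a context.

**Theorem 9.** *Every bisimulation-closed class of systems that is definable in PSO has finite index.*

*Proof.* Let $\chi(x)\in\mathrm{PSO}_k$ define $L$. Call a unary context **narrow** if at most $k$ of its points reach the exit by a path of at most $k$ edges. Narrowness does not depend on the root.

*Narrow contexts.* Let $C$ be narrow and let $U$ be a socket. In $U$, list the root, $w$ and $u_1,\dots,u_k$. In $C$, list the root and the points within $k$ edges of the exit, padding the list to length $k+2$ by repetitions.

Every edge of $U[C]$ between the two parts joins listed points. Consider a $j$-walk, $j\le k$, that ends at the source of such an edge. If it ends at $u_k$, it is a suffix of $u_1\dots u_k$. Otherwise it ends at a predecessor of the exit. Its longest suffix inside $C$ then consists of listed points. The remainder, if nonempty, ends at $u_k$ and is again a suffix of $u_1\dots u_k$.

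So Lemma 6 applies, and the narrow contexts meet finitely many $\approx_0$-classes. By Lemma 8, they meet only a finite set $N$ of $\approx$-classes.

*Arbitrary contexts.* Given a socket $U$, add an exit whose only incoming edge comes from $u_k$. Let $P$ be the resulting context with the root of $U$, and let $D$ be the same context rooted at $w$. Both are narrow, because only $u_1,\dots,u_k$ are within $k$ edges of the exit.

For every unary context $C$, the system $U[C]$ is bisimilar to the value of the network with initial component $P$ and links

$$P\to C,\qquad C\to D,\qquad D\to C.$$

Whether this value is in $L$ depends only on $C$ and on the $\approx$-classes of $P$ and $D$. So the $\approx_0$-class of $C$ is determined by a subset of $N\times N$. Now apply Lemma 8 to the class of all unary contexts. ∎

### 3.3 Saturated Grammars

It remains to pass from finite index to a fixpoint formula. We follow the strategy of Colcombet, Doumane and Kuperberg [4]: enlarge the behaviour of each point until it is extremal, split it into unary pieces, and check these pieces along paths. The ideas of this subsection and the next are theirs. We give full proofs for unranked models and for the relation $\approx$.

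A **rule** over a finite set $I$ of **ports** is a context whose exits are tagged by ports, taken up to isomorphism. A port may tag any number of exits. For a set $m$ of rules, $m|i$ is the set of those whose exits all have tag $i$. It includes the rules without exits.

**Definition 10.** A **grammar** has finitely many **states**. Each state $v$ carries a type $t(v)$, a finite set $I_v$ of ports and a nonempty, possibly infinite set $m_v$ of rules over $I_v$. There is also a set of **transitions** $(v,i,w)$, with $v,w$ states and $i\in I_v$. Each port of each state has at least one transition.

A **derivation from $v$** is a network whose components are assigned states, subject to three conditions:

- the initial component has state $v$;
- a component of state $u$ is a rule in $m_u$;
- if an exit tagged $i$ of such a component is linked to a component of state $w$, then $(u,i,w)$ is a transition.

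The grammar is **correct at $v$** if all derivations from $v$ have type $t(v)$. It is **correct** if it is correct at every state.

Every state has a derivation: choose one rule for each state and one transition for each port.

**Lemma 11.** *Let $\Gamma$ be a correct grammar.*

1. *If $(v,i,w)$ is a transition, then linking the exits of a rule in $m_v|i$ to systems of type $t(w)$ gives a system of type $t(v)$.*
2. *Suppose $\Gamma'$ differs from $\Gamma$ only in the ports, rules and outgoing transitions of $v$. If $\Gamma'$ is correct at $v$, then it is correct.*

*Proof.* For (1), replace the attached systems by derivations from $w$. This preserves the type and gives a derivation from $v$.

For (2), take a $\Gamma'$-derivation from $u\ne v$. By copying, we may assume that it consists of a part without state $v$, followed by private $\Gamma'$-derivations from $v$. These have type $t(v)$. Replacing them by $\Gamma$-derivations from $v$ preserves the type and gives a $\Gamma$-derivation from $u$. ∎

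For a transition $e=(z,i,w)$ of a grammar $\Delta$, let $\Delta|e$ keep at $z$ only the port $i$, the rules $m_z|i$ and the transition $e$. The other states are unchanged.

**Definition 12.** A set $m$ of rules over $I$ is **$t$-splitting** if it contains a rule without exits and, when $I\neq\emptyset$, has the following property. Let $z$ be a state of any grammar $\Delta$, with ports $I$, rules $m$ and type $t$. If $\Delta|e$ is correct for every transition $e$ leaving $z$, then $\Delta$ is correct.

Let $v$ be a point of a system, and take its successors as ports. A **basic rule** for $v$ has a single point, coloured like $v$, with an edge to each exit. Every port must tag at least one exit.

**Lemma 13.** *Every system $G$ has a correct grammar with the following properties. The states are the points of $G$, and $t(v)$ is the type of $(G,v)$. The ports of $v$ are its successors, and the transitions are the triples $(v,w,w)$ with $v\prec w$. Each $m_v$ contains all basic rules for $v$ and is $t(v)$-splitting.*

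*Proof.* With only the basic rules, every derivation from $v$ has value bisimilar to $(G,v)$, so the grammar is correct. Derivations are finite. Hence Zorn's lemma gives a maximal family $(m_v)_v$ of rule sets that contains the basic rules and keeps the grammar correct. Call this grammar $\Gamma$. Fix $v$, and put $m=m_v$, $I=I_v$ and $t=t(v)$.

A **connector** is a pair $(i,D)$, where $i\in I$ and $D$ is a context or a direct link. For a set $X$ of connectors, an **$X$-network** is an open network built from rules in $m$ and connectors, with a rule as initial component. Each exit of a rule, say with tag $i$, is either unlinked or continued by a connector $(i,D)\in X$. In the second case it is linked to a private copy of $D$, all of whose exits are linked to rules. If $D$ is a direct link, the exit is itself linked to a rule.

The value of an $X$-network is a rule over $I$. We say that $m$ **absorbs** $X$ if all these values belong to $m$.

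Let $z$ be a state with ports $I$ and rules $m$ in a grammar $\Delta$, and let $e=(z,i,w)$ be a transition. If $w=z$, the only **$e$-return** is the direct link. Otherwise, an $e$-return is the value of an open network that is built like a derivation from $w$ and has no component of state $z$. It may leave an exit unlinked only if a transition allows that exit to be linked to state $z$. Put

$$X_e=\{(i,D): D\text{ is an $e$-return}\}.$$

Returns do not depend on the rules at $z$. By copying, the derivations from $z$ and the closed $(\bigcup_eX_e)$-networks have the same values up to bisimilarity, where $e$ ranges over the transitions leaving $z$. Let $Y$ be this union for the state $v$ of $\Gamma$.

**Claim A.** *If $X\supseteq Y$ and all closed $X$-networks have type $t$, then $m$ absorbs $X$.*

Let $m'\supseteq m$ be the set of values of $X$-networks, and put $m'$ in place of $m$ at $v$. Up to bisimilarity, a derivation from $v$ now consists of rules in $m'$ joined by connectors in $Y$. Expanding these rules gives a closed $X$-network, which has type $t$. So the new grammar is correct by Lemma 11(2), and maximality gives $m'=m$.

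In particular, $m$ absorbs $Y$. Closed $Y$-networks exist, so $m$ contains a rule without exits.

**Claim B.** *If $m$ absorbs $X$, then the value of each closed $(X\cup X')$-network is bisimilar to that of a closed $X'$-network.*

Remove from the given network the connectors that are not in $X$. For each rule component $p$, what remains is an $X$-network when $p$ is taken as initial. Let $p^*\in m$ be its value. Form a network from the rules $p^*$, starting at the one for the original initial component. Continue each exit by a copy of the connector that was removed there, linking to $p_1^*$ wherever the original linked to $p_1$. This is a closed $X'$-network. The projection from its value to the original value is a bounded morphism, which proves the claim.

Now let $\Delta$ and $z$ be as in Def. 12, with every $\Delta|e$ correct. Fix $e=(z,i,w)$. A closed $X_e$-network uses only rules in $m|i$. It therefore expands to a derivation from $z$ in $\Delta|e$, and so has type $t$. Since $m$ absorbs $Y$, Claim B shows that all closed $(Y\cup X_e)$-networks have type $t$. By Claim A, $m$ absorbs $Y\cup X_e$, and hence $X_e$.

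Finally, apply Claim B once for each $e$. This reduces any derivation from $z$ in $\Delta$, up to bisimilarity, to a closed $\emptyset$-network. Its initial component is a rule of $m$ without exits, which has type $t$ because $\Gamma$ is correct. Thus $\Delta$ is correct at $z$. It is correct everywhere by Lemma 11(2), applied to any $\Delta|e$. ∎

### 3.4 From Finite Index to Fixpoints

Assume now that $L$ has finite index, and let $Q$ be the finite set of types.

Consider nonempty sets of rules over a single port. Write $\delta\simeq\delta'$ if exchanging them at a one-port state of any grammar leaves unchanged, for every state, the set of types of derivations from it. The product $\delta\delta'$ consists of the rules obtained from a rule of $\delta$ by linking each exit to a private rule of $\delta'$. This product is associative.

**Lemma 14.** *The relation $\simeq$ is a congruence with finitely many classes.*

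*Proof.* A state with rules $\delta\delta'$ can be subdivided into two consecutive states with rules $\delta$ and $\delta'$. By copying, this does not change the types derivable from the old states. So $\simeq$ is a congruence.

Let $J$ be the set of $\approx$-classes, with an extra symbol for a direct link. Given a rule $p$ and a map $\kappa$ from its exits to $J$, lead each exit $x$ back to $p$ through a unary context of class $\kappa(x)$, or directly for the extra symbol. Let $\mathrm{loop}(p,\kappa)$ be the type of this network, with $p$ initial. The **profile** of $\delta$ is

$$\{(\mathrm{range}(\kappa),\mathrm{loop}(p,\kappa)) : p\in\delta,\ \kappa\text{ a map from the exits of $p$ to }J\}.$$

There are finitely many profiles. We show that $\delta\simeq\delta'$ when their profiles agree.

Let $p\in\delta$ be a component of a network. For each other component $c$, let $D_c$ be the unary context formed by all components except $p$, rooted at $c$, with the links to $p$ merged into one exit. If an exit $x$ of $p$ is linked to $c\neq p$, let $\kappa(x)$ be the class of $D_c$. If it is linked to $p$, let $\kappa(x)$ be the extra symbol. By copying, the network started at $p$ has type $\mathrm{loop}(p,\kappa)$.

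Choose $p'\in\delta'$ and $\kappa'$ with the same range and the same loop type. Put $p'$ in place of $p$, and link each exit $x'$ in the same way as some exit $x$ with $\kappa(x)=\kappa'(x')$. The type at this component is unchanged. The type at any other component $c$ is also unchanged, since the system there is bisimilar to $D_c$ followed by the system at the replaced component.

Doing this in turn for all components of the relevant state converts a derivation using $\delta$ into one using $\delta'$, of the same type. The converse is symmetric. ∎

Let $S$ be the finite semigroup of $\simeq$-classes. For $\alpha=[\delta]\in S$, let $\alpha^\omega\subseteq Q$ be the set of types derivable in the grammar with one state, rules $\delta$ and a self-loop.

By subdivision, a cycle of one-port states with rule sets $\delta_1,\dots,\delta_j$ derives from its first state exactly the types in $[\delta_1\cdots\delta_j]^\omega$. Moreover, $(\alpha^j)^\omega=\alpha^\omega$. Indeed, a derivation for a cycle of $j$ copies of $\delta$ is also one for the self-loop. Conversely, a derivation for the self-loop can be copied with a counter modulo $j$.

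**Proposition 15** (after [4]). *Every bisimulation-closed class of systems of finite index is defined, among systems, by a sentence of the modal $\mu$-calculus.*

*Proof.* Fix a grammar as in Lemma 13 for each system. The **tile** of a point $v$ consists of its colour, its type $t(v)$ and the set

$$B_v=\{([m_v|w],t(w)):v\prec w\}\subseteq S\times Q.$$

Only finitely many tiles occur over all systems. Fix a witnessing point for each of them.

Eve and Adam play the following game on a system $H$. At a position $(u,t)\in H\times Q$, Eve chooses a tile $(c,t,B)$, where $c$ is the colour of $u$. She also chooses a relation $Z$ between $B$ and the successors of $u$ whose two projections are onto. Adam chooses $((\alpha,t'),u')\in Z$, and play continues at $(u',t')$. A player who cannot move loses.

An infinite play gives a sequence $t_0\alpha_0t_1\alpha_1\dots$. It is **bad** if there are $t\in Q$, $\alpha\in S$ and $n_0<n_1<\cdots$ such that $\alpha^\omega\ne\{t\}$ and, for all $j$,

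$$t_{n_j}=t\qquad\text{and}\qquad\alpha_{n_j}\cdots\alpha_{n_{j+1}-1}=\alpha.$$

Eve wins the infinite plays that are not bad.

A Büchi automaton recognizes the bad sequences by guessing $t$, $\alpha$ and the cut points. So Eve's condition is recognized by a deterministic parity automaton [7]. The product of the game with this automaton is the acceptance game of a $\mu$-automaton. That is, it comes from a parity automaton whose transitions are disjunctions of conditions $c\wedge\bigwedge_{b\in B}\Diamond b\wedge\Box\bigvee_{b\in B}b$. Every such automaton is equivalent to a $\mu$-calculus sentence [8]. Since $L$ is a finite union of types, it remains to show that Eve wins from $(u,t)$ iff $(H,u)$ has type $t$.

Suppose $(H,u)$ has type $t$. At each point $v$, Eve plays its own tile and pairs $([m_v|w],t(w))$ with $w$. Assume that a resulting play is bad, with witnesses $t'$, $\alpha$ and $(n_j)_j$. Two cut points $n_i<n_j$ occur at the same point $v$ of $H$. The closed walk between them gives a cyclic grammar whose derivations are derivations from $v$ in the grammar of $H$. Hence $\alpha^\omega=(\alpha^{j-i})^\omega=\{t'\}$, a contradiction.

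Conversely, suppose Eve wins from $(u,t)$. In a finite game with an $\omega$-regular condition, the winner has a finite-memory winning strategy [3]. Fix one and define a grammar $\Delta$ as follows.

- Its states are the pairs of a position and a memory state that are reachable under the strategy.
- At a state $z$, let $v$ be the witness of the tile chosen by Eve. Give $z$ the type, ports and rules of $v$.
- There is a transition $(z,w,z')$ if $z'$ results from a move of Adam of the form $(([m_v|w],t(w)),u')$.

Each port has a transition, since $Z$ projects onto $B$. Take one basic rule for each state, with one exit for each outgoing transition. Since $Z$ also projects onto the successors, this gives a derivation from the starting state whose value is bisimilar to $(H,u)$. So it suffices to prove that $\Delta$ is correct.

Apply the splitting property at each state in turn. This reduces the task to the grammars obtained by restricting every state that has ports to one transition. Such a grammar has three kinds of states.

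- A state without ports is correct, because its rules have no exits and come from a correct grammar.
- Let $z$ lie on a cycle, and let $\alpha$ be the product of the classes around the cycle from $z$. Some play consistent with Eve's strategy reaches $z$ and then follows the cycle forever. This play is not bad, so $\alpha^\omega=\{t(z)\}$ and the grammar is correct at $z$.
- Every other state leads to one of the previous kinds. Correctness propagates backwards to it by Lemma 11(1), applied in the grammars of the witnesses. ∎

## 4 Characterization Theorems

### 4.1 The Second-Order Characterization

We return to arbitrary arities and prove the main result. For infinite models we use the theorem of Janin and Walukiewicz [9] in the following form. The **$\omega$-expansion** of a pointed Kripke model is its tree unravelling with every child repeated $\omega$ times. For each MSO formula $\chi(x)$, there is a $\mu$-calculus sentence that holds in a pointed model iff $\chi$ holds at the root of its $\omega$-expansion.

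**Theorem 16.** *Let $\mathcal C$ be the class of all structures or of all finite structures, and let $n\ge1$. A PSO formula $\phi(x_1,\dots,x_n)$ is invariant over $\mathcal C$ iff it is equivalent over $\mathcal C$ to a $\mu$PPML sentence. Moreover, every $\mu$PPML sentence is equivalent to such a formula.*

*Proof.* Sentences of $\mu$PPML are invariant, and they translate into PSO by Prop. 4. So let $\phi$ be invariant over $\mathcal C$.

For a Kripke model $M$, let $M^\sharp$ be the $\sigma$-structure with the same points and edges, in which $R$ holds of a tuple iff its last entry satisfies $R$ in $M$. Obtain $\chi(x)$ from $\phi(x,\dots,x)$ by replacing each atom $R(y_1,\dots,y_r)$, for $R\in\bar\sigma$, by $R(y_r)$. Then

$$M\models\chi(a)\quad\text{iff}\quad M^\sharp\models\phi(a^n).$$

If $(M,a)\sim(N,b)$, then $(M^\sharp,a^n)\sim(N^\sharp,b^n)$: relate sequences of equal length whose last entries are bisimilar. So $\chi$ is bisimulation-invariant over the Kripke models in $\mathcal C$.

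It follows that $\chi$ is equivalent, over these models, to a $\mu$-calculus sentence $\psi$. In the finite case, use Thm. 9 and Prop. 15. In the unrestricted case, note that a $j$-walk in a tree is determined by its last point. Thus $\chi$ is equivalent on trees to an MSO formula. Every pointed model is bisimilar to its $\omega$-expansion, so the result quoted above provides $\psi$.

Let $\mathcal A\in\mathcal C$ and $s\in A^n$, and let $(M,a)=W(\mathcal A,s)$. By Lemma 3, $M\in\mathcal C$. Relate $p\in M^+$ to $s'\in A^+$ if $|p|=|s'|$ and $(M,\mathrm{last}(p))\sim(K(\mathcal A),s')$. This is a bisimulation, since atoms of arity greater than $|p|$ are false on both sides and the others agree. Hence $(M^\sharp,a^n)\sim(\mathcal A,s)$, and

$$\mathcal A\models\phi(s)\iff M\models\chi(a)\iff M,a\models\psi\iff\mathcal A,s\models\psi.\qquad∎$$

When all symbols of $\bar\sigma$ are unary, Thm. 16 says that the invariant fragment of PSO over finite Kripke models is the modal $\mu$-calculus. The theorem of [4] on MSO is the case of $\mathrm{PSO}_1$.

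### 4.2 The First-Order Characterization

For first-order formulas no fixpoints are needed, and the depth can be determined exactly. The **depth** of an occurrence of an atom is the number of modalities above it. Put

$$d(q,r)=2^q-2^h+h,\qquad\text{where }h=\min(q,r-1).$$

Note that $h\le d(q,r)\le2^q-1$. The proof below refines Otto's game argument [11] by counting the rounds needed to pick out an $r$-tuple.

**Theorem 17.** *Let $\mathcal C$ be the class of all structures or of all finite structures. Let $\phi(x_1,\dots,x_n)$ be a first-order formula of quantifier rank $q$ that is invariant over $\mathcal C$. Then $\phi$ is equivalent over $\mathcal C$ to a PPML formula of modal depth at most $2^q-1$, in which every occurrence of an $r$-ary atom has depth at least $r-n$ and at most $d(q,r)$.*

The lower bound $r-n$ is the condition of [5] that the modal debt be at most $n-1$.

*Proof.* Let $\ell=2^q-1$. For a pointed Kripke model $(M,a)$, define a $\sigma$-structure $M^\dagger$ by adding new points $b_1\prec\dots\prec b_{n-1}\prec a$. An $r$-ary symbol $R$ holds exactly of the $r$-walks whose last point lies in $M$ and satisfies $R$ there. Let $L$ be the class of $(M,a)$ with $M\in\mathcal C$ and $M^\dagger\models\phi(\bar ba)$.

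The bisimulations in the proof of Thm. 16, restricted to walks extending $\bar ba$, give two facts. First, $L$ is closed under bisimilarity within $\mathcal C$. Second, for $\mathcal A\in\mathcal C$, we have $\mathcal A\models\phi(s)$ iff $W(\mathcal A,s)\in L$. By Lemma 3, it suffices to define $L$ by a modal formula with the stated upper bounds. Occurrences of $r$-ary atoms at depth below $r-n$ can then be replaced by $\bot$, since they are evaluated on sequences that are too short.

Given $(M,a)$, take the tree of walks from $a$ with at most $\ell$ edges, coloured by their last points. We derive two models from it.

- The model $T$ attaches a private copy of $M$ to each walk $p$ with $\ell$ edges, with edges from $p$ to the copies of the successors of $\mathrm{last}(p)$.
- The model $T_0$ attaches nothing, and it erases each $r$-ary symbol at the depths greater than $d(q,r)$.

Both models lie in $\mathcal C$ if $M$ does, and $(T,a)\sim(M,a)$. We claim that $(T,a)\in L$ iff $(T_0,a)\in L$.

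Let $\mathcal D$ be the disjoint union of $q$ copies of $T^\dagger$ and $q$ copies of $T_0^\dagger$. Adding $\mathcal D$ preserves bisimilarity. So it suffices that Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on

$$(T^\dagger\uplus\mathcal D,\bar ba)\qquad\text{and}\qquad(T_0^\dagger\uplus\mathcal D,\bar ba).$$

Distances refer to the undirected $E$-graph, and the depth of a point is its distance from the entries of $\bar ba$. The two distinguished summands have the same points of depth at most $\ell$, with the same edges and distances between them.

Duplicator groups the chosen pairs into clusters, starting with a main cluster that contains $\bar ba$. After round $i$, she maintains three conditions.

1. Different clusters are at distance greater than $2^{q-i}$ in both structures.
2. In the main cluster, each point is matched with itself and has depth at most $2^q-2^{q-i}$.
3. Each other cluster is matched by an isomorphism between two summands.

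Suppose Spoiler's point in round $i$ is within distance $2^{q-i}$ of a cluster. That cluster is unique by (1), and Duplicator answers according to its matching. Otherwise she opens a new cluster, answering with the same point in an unused copy of the same summand. The triangle inequality preserves the conditions.

After round $q$, different clusters are neither overlapping nor adjacent. Every tuple in a relation is a walk, so such a tuple of chosen points lies in one cluster. It remains to check that an $r$-walk $y_1\dots y_r$ in the main cluster ends at depth at most $d(q,r)$. Its points are distinct, since they lie in a tree.

- If the walk meets $\bar ba$, the depth of $y_r$ is the number of its points outside $\bar ba$. This is at most $\min(q,r-1)\le d(q,r)$.
- Otherwise $r\le q$, and one of its points was chosen by round $q-r+1$. That point has depth at most $2^q-2^{r-1}$ by (2). So $y_r$ has depth at most $2^q-2^{r-1}+r-1=d(q,r)$.

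This proves the claim. Hence membership of $(M,a)$ in $L$ depends only on the bisimilarity class of $(T_0,a)$, and there are finitely many such classes.

For a point $p$ of $T_0$ at depth $j$, let $\lambda_p$ be the conjunction of the literals true at $p$ over the symbols whose arity $r$ satisfies $j\le d(q,r)$. Put $\theta_p=\lambda_p$ if $j=\ell$, and otherwise

$$\theta_p=\lambda_p\wedge\bigwedge_{p\prec p'}\Diamond\theta_{p'}\wedge\Box\bigvee_{p\prec p'}\theta_{p'},$$

omitting repetitions. A pointed model satisfies $\theta_a$ iff its own truncated and erased tree is bisimilar to $(T_0,a)$. So $L$ is defined by a finite disjunction of such formulas. ∎

**Proposition 18.** *For all $q\geq0$ and $n\geq1$, the bound $2^q-1$ in Thm. 17 is optimal over both classes. So is the bound $d(q,r)$, for each symbol of $\bar\sigma$ of arity $r\le n+q$.*

*Proof.* Repeated halving gives a formula $\pi_j(x,y)$ of rank $j$ saying that a walk with exactly $2^j$ edges leads from $x$ to $y$. Let $h=\min(q,r-1)$ and $y_0=x_n$. Nest existential quantifiers for $y_1,\dots,y_{q-h}$, placing $\pi_{q-i}(y_{i-1},y_i)$ directly inside the quantifier for $y_i$. Innermost, quantify a walk $y_{q-h}\prec z_1\prec\dots\prec z_h$, and assert $R$ of the last $r$ variables in the list $x_1,\dots,x_n,y_1,\dots,y_{q-h},z_1,\dots,z_h$.

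This formula has rank $q$ and is equivalent to $\Diamond^dR$, where $d=d(q,r)$. Take a directed path with $n+d$ points, with its first $n$ points as the valuation. Interpret $R$ either as empty or as containing only the final $r$-tuple. Only an occurrence of $R$ at depth $d$ can distinguish the two structures.

With $h=0$ and no final atom, the same construction expresses $\Diamond^{2^q-1}\top$. This formula separates directed paths with $2^q-1$ and $2^q-2$ edges when $q\ge1$, which no formula of smaller modal depth does. ∎

### 4.3 Limits of the Characterization

We finish by varying the second-order logic in Thm. 16. First, no fixed length of walks works for all signatures.

**Proposition 19.** *If $R\in\bar\sigma$ has arity at least $2k+1$, where $k\ge1$, then $\psi=\mu Y.(\Diamond Y\vee\nu X.\Diamond(R\wedge X))$ is not equivalent to any $\mathrm{PSO}_k$ formula, even over finite structures.*

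*Proof.* The sentence $\psi$ says that, along some infinite walk from the current point, $R$ holds from some moment on.

For $a,b\ge1$, let $H_0=\mathbb Z_a\uplus\mathbb Z_b$, and let $H_1,\dots,H_{k-1}$ be further singletons. The structure $\mathcal A_{a,b}$ has the union of these sets as its domain, with all edges from $H_i$ to $H_{(i+1)\bmod k}$. Consider a tuple whose last $2k+1$ entries are $u_0,\dots,u_{2k}$. It belongs to $R$ iff $u_0\notin H_0$ or all of the following hold:

- $u_{2k}=u_0+1$ in the cyclic group containing $u_0$;
- $u_k$ lies in the other cyclic group;
- if $u_0$ lies in the first group, then $u_0=0$ iff $u_k=0$.

The other symbols of $\bar\sigma$ are empty.

On a walk witnessing $\psi$, the visits to $H_0$ eventually alternate between the first and the second group in the pattern $i,j,i+1,j+1,\dots$. Moreover, $a$ divides $i+l$ iff $b$ divides $j+l$, for all $l\ge0$. Such a walk exists iff $a=b$.

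A $j$-walk with $j\le k$ contains at most one point of $H_0$. So a set of such walks is coded by boundedly many bits and subsets of $H_0$. Evaluate a $\mathrm{PSO}_k$ formula with all its free variables at the zero of the first group. It then becomes an MSO sentence, independent of $a$ and $b$, about the marked disjoint union of $(\mathbb Z_a,+1,0)$ and $(\mathbb Z_b,+1,0)$.

For each rank there are finitely many MSO theories, and the theory of a disjoint union is determined by those of its summands [10]. Choose $a\ne b$ whose cycles have the same theory of the relevant rank. The formula then agrees on $\mathcal A_{a,a}$ and $\mathcal A_{a,b}$, while $\psi$ does not. ∎

**Corollary 20.** *Over all structures, and over finite structures, the invariant fragment of MSO is contained in $\mu$PPML. The two coincide iff every symbol of $\sigma$ has arity at most two.*

*Proof.* Combine Thm. 16 with Props. 4 and 19 for $k=1$. ∎

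Second, walks cannot be replaced by arbitrary connected tuples. A **fork** is a tuple $(x,y,z,w)$ with $x\prec y$ and $x\prec z\prec w$.

**Proposition 21.** *Let $\sigma=\{E\}$. There is a bisimulation-invariant formula, consisting of one existential quantifier over sets of forks followed by an MSO formula, that is not equivalent to any $\mu$PPML sentence, even over finite structures.*

*Proof.* Consider the following invariant property $P$: whenever $x$ is reachable from the root and $x\prec z\prec w$, some successor of $x$ is bisimilar to $w$. We claim that $P$ holds iff there is a set $F$ of forks such that:

1. for every reachable $x$ and all $x\prec z\prec w$, some $y$ satisfies $F(x,y,z,w)$;
2. the equivalence relation $\equiv$ generated by the pairs $(y,w)$ with $(x,y,z,w)\in F$ is a bisimulation.

Both conditions are expressible in MSO given $F$, and together they imply $P$.

Conversely, assume $P$, and let $F$ contain all forks with $x$ reachable and $y\sim w$. Then (1) holds. For (2), take $(x,y,z,w)\in F$ and bisimilar successors $y'$ of $y$ and $w'$ of $w$. By $P$, there are a successor $c$ of $x$ with $c\sim y'$ and a successor $d$ of $z$ with $d\sim w'$. The forks $(x,c,y,y')$, $(x,c,z,d)$ and $(z,d,w,w')$ are in $F$, so $y'\equiv w'$. Thus the generating pairs satisfy the back-and-forth conditions with respect to $\equiv$. The pairs satisfying these conditions form an equivalence relation, so (2) follows.

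Let $T_j$ be the finite tree whose root has one immediate subtree $T_i$ for each $i<j$. These trees satisfy $P$ and are pairwise non-bisimilar. If a $\mu$PPML sentence defined $P$ on finite structures, Prop. 4 and Thm. 9 would give $T_i\approx T_j$ for some $i<j$. In $T_{j+1}$, replace the immediate subtree $T_i$ by $T_j$. The root still has a grandchild bisimilar to $T_i$, but it has no such child. So $P$ fails, contradicting $T_i\approx T_j$. ∎

## 5 Conclusions

Over all structures and over finite structures, PPML is the invariant fragment of FOL, and $\mu$PPML is the invariant fragment of PSO. Higher arities affect the two results differently. In the first-order case they never increase the modal depth needed. In the second-order case they force quantification over longer walks.

Three questions remain. For maximal arity $r$, the logic $\mathrm{PSO}_k$ contains $\mu$PPML when $r\le k+1$ and does not when $r\ge2k+1$; we do not know what happens in between. For $r\ge3$, the invariant fragment of MSO is a proper part of $\mu$PPML, and we have no syntax for it. Finally, our proof of Thm. 16 in the finite gives no bound on the size of the fixpoint formula.
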